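# Optimal Depth of Diffeomorphic Matching at Fixed Tolerance for Spherical Spirals and High Dimensional Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Nayak and Billard learn a stable dynamical system from one demonstration by deforming a nearly straight latent curve with a composition of Gaussian locally weighted translations. This article asks how many translations are needed. We keep a fixed invertibility margin, add no dimensions, and measure error in the Fréchet distance. At any fixed small tolerance, their three-dimensional spherical spiral of complexity $c$ needs $\Theta(\log c)$ translations. For tolerance $\varepsilon$, $O(\log^3(c/\varepsilon))$ suffice. In any fixed dimension $n\ge4$ and at fixed small tolerance, every demonstration of length $L\ge1$ in the unit ball can be traced with $O(\sqrt L)$ translations, and this order is optimal. In the plane, starting from a straight latent curve, an Archimedean spiral needs a number of translations linear in its length. The upper bounds are existence results, and the worst case in dimension three remains open.

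## I. Introduction

A robot can imitate a motion stably by following the image of a simple stable dynamical system (DS) under a diffeomorphism. Gupta, Nayak and Billard [1] obtain a latent curve from Laplacian eigenmaps and map it onto the demonstration by fast diffeomorphic matching (FDM) [2]. The map is a composition of $M$ Gaussian layers with $2n+1$ parameters each. The depth $M$ therefore measures both the size of the controller and the cost of evaluating it.

Their main benchmark is the spherical spiral
$$\gamma_c(t)=(\sin t\cos ct,\ \sin t\sin ct,\ \cos t),\qquad 0\le t\le\pi. \tag{1}$$
For $c=1,3,7,10,15$ they report $M=50,75,175,300,750$ [1, Table I]. They close by proposing to simplify the learning of the diffeomorphism.

We determine how far the depth can be reduced. One might expect each turn of a demonstration to cost at least one layer. This holds for planar spirals. It fails in three dimensions, where a bounded number of layers can double the number of turns. In four or more dimensions it fails for every long demonstration, because about $\sqrt L$ portions of the curve can be drawn at the same time.

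Section II reviews earlier work and Section III defines the problem. Section IV proves the lower bounds. Section V develops the tools for the upper bounds, which are proved in Section VI. Section VII concludes.

## II. Background & Related Work

Gaussian locally weighted translations were used to learn stable DSs in [2]. The spectral latent space comes from [1], [3], and related kernel layers appear in [4]. We know of no earlier sharp bound on the number of these layers needed for a curve.

For neural ODEs, $N$ pairs of points can be interpolated exactly with $p$ neurons and $2\lceil N/p\rceil-1$ switches [5]. Cheng et al. [6] characterise the minimal flow time needed to approximate a diffeomorphism, which does not count parameters. Topological limits of invertible networks are studied in [7], [8]. Two of our lower bounds adapt known ideas: parameter counting, used for normalizing flows in [9], and the winding obstruction to factoring planar spirals into maps of small distortion [10].

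Logarithmic depth through folding is familiar for ReLU networks [11], as are square-root savings through bit extraction [12]–[14]. Those constructions use non-invertible maps and spare coordinates. Here every layer is an analytic diffeomorphism of the original space with a fixed bi-Lipschitz constant, and every point of the curve must be placed correctly. We replace exact arithmetic by structurally stable dynamics, in the spirit of the horseshoe and solenoid [15], branched manifolds [16], and symbolic computation by smooth maps [17]. Our high-accuracy construction also borrows uncomputation [18], approximation by Hénon maps [19], and quadrature by Gaussians [20].

The main contributions, for a fixed invertibility margin and Fréchet tolerance $\varepsilon\le1/25$, are:

1. For fixed $n\ge4$ and fixed $\varepsilon$, the worst-case depth for curves of length $L$ in the unit ball is $\Theta(\sqrt L)$ (Theorem 1).
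2. For fixed $\varepsilon$, the depth of $\gamma_c$ in $\mathbb R^3$ is $\Theta(\log c)$ (Theorem 2).
3. Uniformly in $\varepsilon$ and $c\ge3$, that depth is $O(\log^3(c/\varepsilon))$ (Theorem 3).
4. From a straight latent curve, a planar Archimedean spiral with $c$ turns needs depth $\Omega(c)$ (Proposition 2).

## III. Problem Setup

Fix $\mu\in(0,1)$. A *layer* is a map
$$\phi(x)=x+e^{-\rho^2|x-\bar x|^2}\,\bar v,\qquad \rho\ge0,\quad \sqrt{2/e}\,\rho|\bar v|\le\mu .$$
The constraint says that $\phi-\mathrm{id}$ is $\mu$-Lipschitz, so $\phi$ is a diffeomorphism of $\mathbb R^n$. A *network* is a composition of layers.

A *latent curve* is a rectifiable curve $\xi:[0,1]\to\mathbb R^n$ with distinct endpoints whose orthogonal projection onto its chord is monotone. This includes the segment of [2]. It also includes the latent polygon of [1], whose coordinates are monotone [1, Lemmas 2 and 3]. We fix one such $\xi$.

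The Fréchet distance $d_F$ is the infimum of the uniform distance between two curves over continuous nondecreasing surjective reparametrisations. Like the dynamic time warping used in [1], it respects order and ignores speed. The *depth* $D(\gamma,\varepsilon)$ is the least number of layers in a network $\psi$ with
$$d_F(\psi\circ\xi,\gamma)<\varepsilon .$$
Throughout, $0<\varepsilon\le1/25$. Constants may depend on $n,\mu,\xi$. They depend on $\varepsilon$ only when marked by a subscript.

Let $\mathcal D$ be the group of time-one maps of smooth, compactly supported, time-dependent vector fields.

**Lemma 1.**

(a) Every $F\in\mathcal D$ is a $C^1$ limit of networks on compact sets.

(b) Let $\Lambda_p$, $|p|\le1$, be the flow of a smooth compactly supported field. To any prescribed $C^1$ accuracy on a compact set, $\Lambda_p$ is approximated by networks of a common depth whose parameters are continuous in $p$.

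(c) For $K\ge2$, translations, rotations, and diagonal maps with entries in $[1/K,K]$ are locally uniform limits of networks of depth $O(\log K)$.

*Proof.* In Appendix A. ∎

The next lemma lets us start every construction from a segment.

**Lemma 2.** Suppose a network of depth $M$ carries a segment of length between 1 and 2 to within $\varepsilon/2$ of $\gamma$. Then $D(\gamma,\varepsilon)=O(M+\log(1/\varepsilon))$.

*Proof.* Move the chord of $\xi$ onto the segment by a similarity. Then contract the orthogonal directions until the curve is within $2^{-M}\varepsilon/8$ of the segment. By monotonicity of the projection, this is also a bound on the Fréchet distance. Lemma 1(c) approximates these maps arbitrarily well with $O(M+\log(1/\varepsilon))$ layers. Finally apply the given network, which is $2^M$-Lipschitz. ∎

## IV. Lower Bounds on the Depth

The parameters of a layer are unbounded real numbers. Nevertheless, only $O(M+\log(1/\varepsilon))$ bits of each can affect the shape of the curve.

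**Lemma 3.** The networks of depth $M\ge1$ can be divided into at most $\exp\big(CM(M+\log(1/\varepsilon))\big)$ classes such that, within a class, the curves $\psi\circ\xi-\psi(\xi(0))$ differ uniformly by at most $\varepsilon$.

*Proof.* In Appendix B. ∎

**Proposition 1.** For every $n$ and $L\ge1$, some curve $\gamma$ of length at most $L$ in the closed unit ball satisfies
$$D(\gamma,\varepsilon)\ge C^{-1}\sqrt{L/\varepsilon}-\log(1/\varepsilon).$$

*Proof.* Put $a=25\varepsilon$ and $k=\lfloor L/2a\rfloor$. If $k=0$, the claim is trivial for large $C$. For $w\in\{\pm1\}^k$, let $\gamma_w$ make $k$ excursions along the first axis, the $i$th going from $0$ to $aw_i$ and back.

Any curve within Fréchet distance less than $a/4$ of $\gamma_w$ determines $w$. Indeed, record the sign of its first coordinate each time the absolute value reaches $3a/4$ after having been at most $a/4$. This gives exactly one sign per excursion. Hence distinct $\gamma_w$ are at distance at least $a/4>5\varepsilon$.

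Suppose two networks in one class trace $\gamma_w$ and $\gamma_{w'}$ within $\varepsilon$. Their starting points differ by at most $2\varepsilon$, so their curves differ by at most $3\varepsilon$. Then $d_F(\gamma_w,\gamma_{w'})\le5\varepsilon$, and $w=w'$.

If all the $\gamma_w$ have depth at most $M$, pad their networks with identity layers. Lemma 3 gives $k\log2\le C(M+\log(1/\varepsilon))^2$. ∎

For $n\ge3$, the slack in this proof allows the $\gamma_w$ to be perturbed into smooth curves without self-intersections.

**Proposition 2.**

(a) For $c>3$, the spiral (1) satisfies
$$D(\gamma_c,\varepsilon)\ge\frac{\log\big((c/3-1)/\operatorname{length}\xi\big)}{\log(1+\mu)} .$$

(b) Let $n=2$ and let $\xi$ be a segment, as in the planar case of [1]. The spiral $\zeta_c(t)=te^{2\pi ict}$, $0\le t\le1$, has length at most $\pi c+1$, and
$$D(\zeta_c,\varepsilon)\ge\frac{\pi(c-1)}{2\arcsin\mu}.$$

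*Proof.* (a) At least $2c/3-1$ of the times $j\pi/c$ lie in $[\pi/6,5\pi/6]$. At these times the first coordinate of $\gamma_c$ alternates in sign and has absolute value at least $1/2$. Any curve within $\varepsilon$ therefore has length at least $c/3-1$. A layer multiplies length by at most $1+\mu$.

(b) Consider the chord $\psi(\xi(s))-\psi(\xi(0))$ on the stretch matched to $t\in[1/2,1]$. It stays within $2\varepsilon<|\zeta_c(t)|$ of $\zeta_c(t)$. Its continuous argument thus has net change at least $\pi c-\pi$ along this stretch.

For the identity network the net change is zero. A layer turns each chord by at most $\arcsin\mu$, so it alters the net change by at most $2\arcsin\mu$. ∎

## V. Representing a Demonstration on a Track

### A. Tracks and substitutions

Let $n\ge3$, and give $Y=[-1,1]^{n-1}$ the maximum norm. A *tube* is an orientation-preserving smooth embedding $T$ of a neighbourhood of $[0,1]\times Y$ into $\mathbb R^n$. Its *core* is $T(\cdot,0)$, and its *slices* are the sets $T(\{s\}\times Y)$.

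A *track* consists of a finite directed multigraph with vertices in $\mathbb R^n$, a radius $r$, and a tube $T_e$ for each edge. Loops are allowed. We require the following.

1. The closed balls $\bar B(v,5r)$ about the vertices are disjoint, and so are the sets $T_e([0,1]\times Y)$.
2. Every slice has diameter less than $r$. For an edge from $u$ to $v$, the first slice lies in $B(u,r)$ and the last in $B(v,r)$.
3. Each core meets the union of the spheres $\partial B(v,4r)$ exactly twice, transversally.

Any finite directed multigraph gives a track for small $r$. Draw disjoint arcs that are straight near their ends, trim them, and thicken them slightly.

The *station* at $v$ is the open ball $B(v,2r)$. A *crossing* of $T$ is a curve $s\mapsto T(s,y(s))$ with $y\in C^1([0,1],Y)$ and $|y'|\le1$. A curve *follows* the walk $e_1\cdots e_m$ if it is a concatenation $\alpha_0\beta_1\alpha_1\cdots\beta_m\alpha_m$, where $\beta_i$ is a crossing of $T_{e_i}$ and each $\alpha_i$ stays in the station at the corresponding vertex.

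If a walk repeats no edge, its cores can be joined inside the stations to form a smooth embedded arc. Every such arc is the image of a unit segment under an element of $\mathcal D$, as recalled in Appendix C. By Lemma 1(a), some network therefore carries a unit segment to a curve following the walk, with $|y|\le1/4$ on each crossing. We call this a *starting network*.

Let $\mathcal A$ and $\mathcal B$ be tracks with the same vertices and radius. A *substitution* $\sigma$ assigns to each edge $e$ of $\mathcal A$ a walk $\sigma(e)$ in $\mathcal B$ with the same endpoints. A loop may be assigned the empty walk.

A map *realises* $\sigma$ if it sends each $\bar B(v,3r)$ into the station at $v$, and sends each crossing of $T_e$ to a curve following $\sigma(e)$. It then sends a curve following any walk $w$ to one following $\sigma(w)$.

### B. Stable realisation of substitutions

Neighbourhoods below are taken in the $C^1$ topology on a closed ball containing the tracks.

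**Lemma 4.** Let $n\ge4$ and $0<\eta<1/10$. For every substitution $\sigma$ there is an $F\in\mathcal D$ with an open neighbourhood $\mathcal U$ such that every $F'\in\mathcal U$ realises $\sigma$. Each crossing $\tilde y$ produced from a crossing $y$ depends continuously on $(F',y)$ and satisfies
$$|\tilde y'|\le\eta,\qquad |\tilde y_j|\le\eta\ \ (j\ge2),\qquad \tfrac18\min y_1-\eta\le\tilde y_1\le\tfrac18\max y_1+\eta. \tag{2}$$

*Proof.* In Appendix C. ∎

By Lemma 1(a), $\mathcal U$ contains a network. This network can be reused any number of times without accumulating error, because the conclusion holds for all crossings. The last inequality in (2) lets the coordinate $y_1$ carry information from one step to the next.

In dimension three, linking can obstruct a substitution. We need only one, on the following *spiral track*. Given $J$, put
$$t_j=\frac{j\pi}{J+1},\qquad v_j=(\sin t_j,0,\cos t_j),\qquad 1\le j\le J.$$

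- The loop $\mathsf a_j$ at $v_j$ is a smooth, horizontal, convex closed curve that is straight near $v_j$. It has a regular parametrisation by $[0,2\pi]$ within $\varepsilon/10$ of the latitude circle through $v_j$.
- The edge $\mathsf d_j$ descends from $v_j$ to $v_{j+1}$ with strictly decreasing height. It is vertical near both ends and stays within $2\pi/(J+1)$ of $v_j$.

Choose $r\le\varepsilon/30$ so small that the graph is radial in the balls $B(v_j,5r)$, then trim and thicken the edges.

**Lemma 5.** On the spiral track, some network realises the substitution $\mathsf a_j\mapsto\mathsf a_j\mathsf a_j$, $\mathsf d_j\mapsto\mathsf d_j$.

*Proof.* In Appendix D. ∎

## VI. Results

### A. High dimensional demonstrations

**Theorem 1.** Fix $n\ge4$ and $\varepsilon\le1/25$. Every curve $\gamma$ of length at most $L$ in the closed unit ball, with $L\ge1$, satisfies
$$D(\gamma,\varepsilon)\le C_\varepsilon\sqrt L.$$
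The supremum of $D(\gamma,\varepsilon)$ over these curves is $\Theta_\varepsilon(\sqrt L)$ as $L\to\infty$.

*Proof.* The lower bound is Proposition 1. For the upper bound, we divide $\gamma$ into $m\asymp\sqrt{L/\varepsilon}$ blocks. Each block is drawn by a short piece of the curve that we call a *pen*. One real parameter programs each pen, and all pens are advanced by the same layers.

*Step 1: the tracks.* Let $V$ be a finite $\varepsilon/20$-net of the unit ball, and take $r\le\varepsilon/40$. The track $\mathcal B$ has vertex set $V$ and three kinds of edges:

- an edge $E_{uv}$ from $u$ to $v$ whenever $|u-v|\le3\varepsilon/20$, including $u=v$, with its tube inside $B(u,\varepsilon/5)$;
- a pen edge $X_{uw}$ from $u$ to $w$ for every $(u,w)\in V^2$;
- a supply edge $Z_{uw}$ from $u$ to $w$ for every $(u,w)\in V^2$.

The *instructions* of $X_{uw}$ are the vertices $v$ for which $E_{uv}$ exists, together with "stop" if $u=w$. Assign to the instructions $a$ of each pen edge disjoint intervals
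$$[c_a-\kappa,c_a+\kappa]\subset[-1/20,1/20],$$
with one common $\kappa>0$.

The track $\mathcal A$ is obtained by replacing each $X_{uw}$ with parallel edges $X^a_{uw}$, whose tubes are the strips
$$(s,y)\mapsto T_{X_{uw}}(s,\ c_a+\kappa y_1,\ y_2,\dots,y_{n-1}).$$
Condition 3 holds for the strips if the original tubes are thin enough.

We use $|V|+1$ substitutions from $\mathcal A$ to $\mathcal B$. All of them act by
$$E_{uv}\mapsto E_{uv},\qquad X^v_{uw}\mapsto E_{uv}X_{vw},\qquad X^{\rm stop}_{ww}\mapsto\text{empty}.$$
For $v\in V$, the substitution $\sigma_v$ sends each $Z_{uw}$ to $X_{uv}Z_{vw}$. The substitution $\sigma_*$ erases the loops $Z_{ww}$ and keeps the other supply edges. Apply Lemma 4 to each substitution with $\eta=\kappa/100$, and choose a network in each resulting neighbourhood.

*Step 2: loading.* Let $\Lambda_p$ be the flow of a cutoff of $\frac34\partial_{y_1}$ in the supply tubes. Choose the cutoff so that the flow fixes the other tubes and moves every point by less than $r$. For $|p|\le1$, it shifts $y_1$ by $3p/4$ on any supply crossing with $|y_1|\le1/4$.

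Let $\Lambda'_p$ be an approximation from Lemma 1(b). If it is accurate enough, each chosen network $\psi$ satisfies
$$\psi\circ\Lambda'_p=F'_p\circ\Lambda_p,$$
where $F'_p=\psi\circ\Lambda'_p\circ\Lambda_p^{-1}$ lies in the same neighbourhood $\mathcal U$ as $\psi$ and is continuous in $p$. Since $\Lambda_p$ maps the station at $v$ into $B(v,3r)$, this composite maps stations into stations.

Nothing so far depends on $\gamma$ or $L$. All these networks have depth $O_\varepsilon(1)$.

*Step 3: the schedule.* Put $m=\lceil\sqrt{20L/\varepsilon}\,\rceil$ and cut $\gamma$ into $m^2$ pieces of equal length. Round the division points to $v_0,\dots,v_{m^2}\in V$. Consecutive vertices are within $3\varepsilon/20$, so they define a walk $W$ of $E$-edges.

Any curve following $W$ is within $\varepsilon/2$ of $\gamma$. Indeed, the pieces of the two curves that correspond to $E_{v_iv_{i+1}}$ lie within $\varepsilon/5$ and $\varepsilon/10$ of $v_i$, respectively.

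Begin with a starting network for the edge $Z_{v_0v_{m^2}}$. Given $p\in[-1,1]^m$, perform $2m+1$ steps:

- At step $i\le m$, apply $\Lambda'_{p_i}$ and then the network for $\sigma_{v_{im}}$.
- At each later step, apply the network for $\sigma_*$.

By (2), the supply crossing satisfies $|y_1|\le1/4$ before each loading, whatever $p$ is.

Step $i\le m$ creates pen $i$, a crossing of the pen edge from $v_{(i-1)m}$ to $v_{im}$. We want it to execute the instructions
$$(a_0,\dots,a_m)=(v_{(i-1)m+1},\dots,v_{im},\text{stop})$$
in the next $m+1$ steps. If every pen does so, the final curve follows $W$.

*Step 4: choosing $p$.* Fix a pen $i$. Suppose it has executed its first $t$ instructions and is now a crossing $y$ of a pen tube. Define
$$q_t(p)=\frac{y_1(0)-c_{a_t}}{\kappa}.$$
In the coordinates of the strip for $a_t$, this crossing has slope at most $\eta/\kappa=1/100$. If $|q_t|\le1/2$, it is therefore a crossing of that strip, and the next step executes $a_t$.

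Thus $q_0$ is continuous on the whole cube, and for $t<m$, $q_{t+1}$ is continuous on the closed set where $|q_0|,\dots,|q_t|\le1/2$. These definitions do not require the other pens to behave correctly, since maps act pointwise on the curve.

If $q_t=1/2$ with $t<m$, then (2) shows that the next pen crossing has
$$\tilde y_1\ge0.49/8-\eta>1/20 .$$
Hence $q_{t+1}>1$. Likewise, $q_t=-1/2$ implies $q_{t+1}<-1$.

Let $\Phi_i(p)$ be the sign of the first $q_t$ with $|q_t|>1/2$, and let it be $2q_m$ if there is none. This function is continuous. To see this, use backward induction on $t$ and paste along the closed sets $|q_t|\ge1/2$ and $|q_t|\le1/2$. The preceding paragraph shows that the two definitions agree where $|q_t|=1/2$.

If $p_i=1$, the loaded supply crossing has $y_1\ge1/2$. The new pen then has $\tilde y_1\ge1/16-\eta>1/20$, so $\Phi_i=1$. Similarly, $p_i=-1$ gives $\Phi_i=-1$.

The Poincaré–Miranda theorem [22] states that continuous functions $\Phi_1,\dots,\Phi_m$ on a cube have a common zero if each $\Phi_i$ has opposite signs on the $i$th pair of faces. At this zero, every pen executes all its instructions.

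The resulting network has $O_\varepsilon(m)$ layers. Lemma 2 completes the proof. ∎

### B. Spherical spirals at fixed tolerance

**Theorem 2.** For $n=3$ and fixed $\varepsilon\le1/25$,
$$D(\gamma_c,\varepsilon)=\Theta_\varepsilon(\log c)\qquad\text{as }c\to\infty .$$

*Proof.* The lower bound is Proposition 2(a). For $c\ge20\pi/\varepsilon$, choose an integer $k\ge0$ such that
$$\Delta=2\pi2^k/c\in(\varepsilon/20,\varepsilon/10],$$
and put $J=\lfloor\pi/\Delta\rfloor$. For fixed $\varepsilon$ there are finitely many possible $J$, and hence finitely many spiral tracks.

Apply a starting network for $\mathsf a_1\mathsf d_1\mathsf a_2\cdots\mathsf d_{J-1}\mathsf a_J$. Then apply the network of Lemma 5 a total of $k$ times. With $O_\varepsilon(1+k)$ layers we obtain a curve following
$$\mathsf a_1^{2^k}\mathsf d_1\mathsf a_2^{2^k}\cdots\mathsf d_{J-1}\mathsf a_J^{2^k}.$$

On $[(j-1)\Delta,j\Delta]$, the spiral makes exactly $2^k$ turns, starting at azimuth zero. This interval contains $t_j$. We match the two curves as follows.

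- Match this portion of the spiral to $\mathsf a_j^{2^k}$, with error at most $\Delta+\varepsilon/10+3r$.
- Match $\mathsf d_j$ to the point $\gamma_c(j\Delta)$, with error at most $3\Delta+3r$.
- Match the remaining portion, over $[J\Delta,\pi]$, to the final point, with error at most $2\Delta+2r$.

All three errors are below $\varepsilon/2$. Since $k=O(\log c)$, Lemma 2 gives the result. ∎

### C. Spherical spirals at high accuracy

At fixed tolerance, neighbouring turns eventually become closer than $\varepsilon$. The next result shows that resolving them also takes few layers.

**Theorem 3.** For $n=3$, all real $c\ge3$ and all $\varepsilon\le1/25$,
$$D(\gamma_c,\varepsilon)=O(\log^3(c/\varepsilon)).$$

Put $Q=c/\varepsilon$, $\ell=\log Q$, $k=\lceil\log_2(c+2)\rceil$, and
$$I=[-\cos(\varepsilon/16),\ \cos(\varepsilon/16)].$$
For $\omega\in\{c-2,c,c+2\}$ and $\varphi\in\{0,\pi/2\}$, define
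$$f_1(z)=\sqrt{1+z}-\sqrt{1-z},$$
$$f_2(w)=\cos\Big(2^{-k}\big[\omega\big(\tfrac\pi2-2\arcsin\tfrac w2\big)+\varphi\big]\Big),$$
$$f_j(w)=2w^2-1\qquad(3\le j\le k+2).$$
Since $f_1(\cos t)=2\sin(\pi/4-t/2)$, the composition $f=f_{k+2}\circ\cdots\circ f_1$ satisfies
$$f(\cos t)=\cos(\omega t+\varphi),\qquad f'(\cos t)=\frac{\omega\sin(\omega t+\varphi)}{\sin t}. \tag{3}$$

A *Gaussian sum* is a function $g(a)=\sum_i w_ie^{-\rho_i^2(a-a_i)^2}$. Its *size* is the largest of the $|w_i|$ and $\rho_i$.

**Lemma 6.** Fix $A\ge1$ and put $\eta=Q^{-A}$. There are Gaussian sums $g_j$ within $\eta$ of $f_j$ in $C^1$, on $I$ for $j=1$ and on $[-3/2,3/2]$ for $j\ge2$. Each has $O(\ell^2)$ terms. The size of $g_2$ is at most $e^{O(\ell^2)}$, and the other sizes are at most $Q^{O(1)}$. These constants may depend on $A$.

**Lemma 7.** Let $K\ge2$, and let $g$ be a Gaussian sum with $m\le K$ terms and size at most $K$. The shear $(a,b,x)\mapsto(a,b+g(a),x)$ is approximated within $1/K$ on $[-K,K]^3$ by a network of depth $O(m+\log K)$.

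*Proof of Lemmas 6 and 7.* In Appendix E. ∎

*Proof of Theorem 3.* We have
$$\sin^2t\cos ct=\tfrac12\cos ct-\tfrac14\cos(c+2)t-\tfrac14\cos(c-2)t,$$
and the same identity holds with $\sin ct$ and sines on the right. By (3), each of the first two coordinates of $\gamma_c$, as a function of $z=\cos t$, is a sum of three terms $\alpha f'(z)$ with $|\alpha|\le1$.

Start with the vertical segment $|z|\le\cos(\varepsilon/8)$. Six shears of the form
$$(z,b)\mapsto(z,\ b+\alpha f'(z)), \tag{4}$$
where $b$ is the first or second coordinate, carry it onto $\gamma_c|_{[\varepsilon/8,\,\pi-\varepsilon/8]}$. This curve is within $\varepsilon/4$ of $\gamma_c$.

We obtain (4) by conjugating a small translation with a folding map. Define
$$H_j(u,u')=(g_j(u)-\eta u',\ u),\qquad \Psi=H_{k+2}\circ\cdots\circ H_1,$$
and let $P$ be the first coordinate of $\Psi$. Each $H_j$ is a global diffeomorphism of determinant $\eta$. Consequently,
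$$D\Psi^{-1}\begin{pmatrix}0\\\eta^{k+2}\end{pmatrix}=\begin{pmatrix}-\partial_bP\\\ \ \partial_zP\end{pmatrix}, \tag{5}$$
where $D\Psi^{-1}$ denotes the inverse of the Jacobian at $(z,b)$.

The successive first coordinates obey $u_j=g_j(u_{j-1})-\eta u_{j-2}$, with $u_0=z$ and $u_{-1}=b$. For $j\ge2$, the first two derivatives of $f_j$ are bounded by an absolute constant on $[-3/2,3/2]$. Those of $f_1$ are at most $Q^{O(1)}$ on $I$. Induction on this recurrence and its derivative, over $O(\ell)$ steps, gives
$$|\partial_zP(z,b)-f'(z)|\le\eta\,Q^{O(1)}\qquad(z\in I,\ |b|\le1). \tag{6}$$
The exponent in (6) is independent of $A$, provided $A$ is large enough to keep the iterates in $[-3/2,3/2]$.

By Lemma 6, the first two derivatives of $\Psi$ and $\Psi^{-1}$ are globally bounded by some $R=e^{O(\ell^2)}$. Put $S(z,b)=(z,\delta b)$ and
$$\Gamma(z,b)=S^{-1}\Psi^{-1}\Big(\Psi(S(z,b))+(0,\delta\alpha\eta^{k+2})\Big).$$
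Taylor's theorem and (5) give
$$\Gamma(z,b)=\big(z,\ b+\alpha\,\partial_zP(z,\delta b)\big)+O(R\delta).$$

Choose $A$ to be a large constant, and then choose $\delta=e^{-O(\ell^2)}$ sufficiently small. By (6), $\Gamma$ approximates (4) on $I\times[-Q^2,Q^2]$ within any prescribed fixed power of $1/Q$. The exact shears have Lipschitz constants $Q^{O(1)}$ there. The six approximate shears therefore keep the segment in this region and have total error at most $\varepsilon/8$.

Each $H_j$ is a product of a diagonal map, a Gaussian shear and a quarter turn. The whole construction thus has $O(\ell)$ factors, each a translation, rotation, diagonal map or Gaussian shear. The product of their Lipschitz constants is $e^{O(\ell^2)}$, and the same bound holds for all intermediate values.

Approximate each factor by Lemma 1(c) or Lemma 7, with a sufficiently large $K=e^{O(\ell^2)}$. This adds at most $\varepsilon/8$ to the error and costs $O(\ell^2)$ layers per factor. Lemma 2 completes the proof. ∎

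## VII. Conclusion

At fixed tolerance, the optimal depth is logarithmic in $c$ for the spherical spirals of [1]. In four or more dimensions it is of order $\sqrt L$ in the worst case. These orders are the same for every latent curve of Section III, so replacing a segment by the Laplacian embedding does not change them.

The results concern the paths that networks can represent. They do not prescribe timing or show that greedy FDM finds these networks. The constants in Theorems 1 and 2 are not explicit, so we make no numerical claim about $c\le15$.

For arbitrary curves in dimension three, Proposition 1 still applies, but our upper bound does not, because Lemma 4 needs arcs to move past one another. Determining that worst case, and the correct exponent in Theorem 3, remain open.

## Appendix A

**Proof of Lemma 1.** (a), (b). Every smooth compactly supported field is a limit, in the global $C^2$ norm, of finite sums $\sum_jV_j$ of Gaussian fields. To see this, convolve with a narrow Gaussian and take Riemann sums. The corresponding flows converge in $C^1$.

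For small $|h|$, each $\mathrm{id}+hV_j$ is a layer. Their composition is $\mathrm{id}+h\sum_jV_j+O(h^2)$ in $C^1$. Repeat it $N$ times with $h=p/N$. Convergence of Euler's method, applied to the flow and its variational equation, gives $C^1$ convergence uniformly for $|p|\le1$. The parameters are continuous in $p$, which proves (b). Freezing a time-dependent field on short intervals proves (a).

(c) Translations are layers. Given $a\ne0$ and $u$ with $|a||u|\le\mu$, take
$$\bar x=\frac{a}{\sqrt2\,\rho|a|},\qquad \bar v=\sqrt{e/2}\,\frac{|a|}{\rho}\,u .$$
On compact sets, this layer equals $x+\langle a,x\rangle u+\text{const}+O(\rho)$. Remove the constant by a translation and let $\rho\to0$.

Such rank-one maps generate each rotation in $O(1)$ steps, through elementary shears. They generate the stated diagonal maps in $O(\log K)$ steps. ∎

## Appendix B

**Proof of Lemma 3.** Put
$$R=2^M\max(1,\operatorname{length}\xi),\qquad \delta=2^{-M-2}\varepsilon.$$
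For a layer $\phi$, let $x_0$ be the image of $\xi(0)$ under the preceding layers. Define
$$g(x)=\phi(x_0+x)-\phi(x_0)-x.$$
Only $|x|\le R$ is relevant. If $\rho=0$, then $g=0$. Otherwise, with $h(x)=e^{-|x|^2}$, $u=\rho\bar v$ and $q=\rho(x_0-\bar x)$,
$$g(x)=u\int_0^1\langle\nabla h(q+t\rho x),x\rangle\,dt,\qquad |u|<2.$$

There are three cases.

- If $\rho\ge2/\delta$, then $|g|\le|\bar v|\le\delta$.
- If $\rho<2/\delta$ and $|q|\ge4R/\delta$, then $|q+t\rho x|\ge2R/\delta$. Since $|\nabla h(z)|\le1/|z|$, again $|g|\le\delta$.
- The remaining parameters $(u,q,\rho)$ lie in a set of diameter $O(R/\delta)$ in $\mathbb R^{2n+1}$. There $g$ depends on them with Lipschitz constant $O(R^2)$ in the uniform norm.

The possible maps $g$ therefore fall into $(R/\delta)^{O(n)}$ sets of uniform diameter at most $2\delta$. Classify a network by its sequence of $M$ such sets.

For two networks in one class, let $d_j$ be the uniform distance between their recentred curves after $j$ layers. Then $d_0=0$ and $d_{j+1}\le2d_j+2\delta$. Hence $d_M\le2^{M+1}\delta\le\varepsilon$. Finally, $\log(R/\delta)=O(M+\log(1/\varepsilon))$. ∎

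## Appendix C

We use two standard facts of differential topology [21].

- *Isotopy extension.* A smooth isotopy of compact embedded arcs or balls extends to an element of $\mathcal D$, supported near the region swept out by the moving points.
- *General position.* In a manifold of dimension at least four, consider two embeddings of a finite disjoint union of arcs that agree near the endpoints. If they are homotopic relative to neighbourhoods of the endpoints, they are isotopic relative to such neighbourhoods.

Any two smooth embedded arcs in $\mathbb R^n$, $n\ge2$, are isotopic: shrink each along itself, straighten it, and move one onto the other. This justifies the starting networks of Section V.

**Proof of Lemma 4.**

*Placing the cores.* Write $\sigma(e)=f_1\cdots f_m$. For each letter choose an interval $I_k=[s_k,s_k+1/\lambda]$. Choose these intervals disjoint, in order, and within the part of the core of $e$ outside the closed $4r$-balls. We may take $\lambda>2/\eta$.

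Choose offsets $b_k\in\mathbb R^{n-1}$ with first coordinate zero and $|b_k|<\eta/2$. Make them distinct over all letters of all the walks $\sigma(e)$.

We construct $G\in\mathcal D$ with three properties.

1. It maps each $\bar B(v,4r)$ into $B(v,r)$.
2. Near $I_k\times\{0\}$ it satisfies $G(T_e(s,y))=T_{f_k}(\lambda(s-s_k),\,y+b_k)$.
3. It maps each remaining closed piece of a core into the ball $B(v,r)$ at the corresponding vertex of $\sigma(e)$.

First shrink each $\bar B(v,4r)$ onto a small closed ball in $B(v,r)$ that avoids all the curves $T_{f_k}([0,1]\times\{b_k\})$. The middle parts of the cores become disjoint arcs in the exterior of these small balls.

Draw new arcs with the same germs at their ends. Near each $I_k$, let them be $s\mapsto T_{f_k}(\lambda(s-s_k),b_k)$, and join these pieces inside the required balls $B(v,r)$. A generic choice of joins makes the new arcs embedded and disjoint.

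The exterior of the small balls is simply connected. General position and isotopy extension therefore move the old arcs to the new ones while fixing the small balls. This gives properties 1 and 3, and property 2 at $y=0$.

To obtain property 2 near the core, compare the actual and desired charts over an interval slightly longer than $I_k$. Their transition map $h=(h^1,h^2)$ preserves orientation and fixes the axis. As $\tau\to0$, the maps
$$\big(h^1(s,\tau y),\ \tau^{-1}h^2(s,\tau y)\big)$$
deform it smoothly to $(s,A(s)y)$, with $\det A(s)>0$. Since $s$ ranges over an interval, $A$ can be deformed to the identity. Cut off the velocity field of this isotopy near $I_k\times\{0\}$ and use it to correct $G$. The correction fixes the cores.

*Controlling the transverse directions.* For $0<\delta<1/8$, let $C_\delta$ be the time-$\log(1/\delta)$ map of a cutoff of $-y\cdot\partial_y$ in the tubes of $\mathcal A$. Let $U_\delta$ be the time-$\log(1/(8\delta))$ map of a cutoff of $y_1\partial_{y_1}$ in the tubes of $\mathcal B$.

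Take the cutoffs equal to one near the tubes and supported in slight enlargements of them. Both flows preserve the enlarged slices. They therefore move every point by less than $r$, independently of $\delta$.

Set $F=U_\delta\circ G\circ C_\delta$. It maps $\bar B(v,3r)$ into $B(v,2r)$. For small $\delta$, compactness shows that it also maps the closed portions of each tube outside the slabs $I_k\times Y$ into the required open stations. Near $I_k\times Y$, its expression in tube coordinates is
$$(s,y)\mapsto\big(\lambda(s-s_k),\ y_1/8,\ b_{k,2}+\delta y_2,\dots,b_{k,n-1}+\delta y_{n-1}\big). \tag{7}$$
Take $\delta<\eta/4$ as well.

*Stability.* The inclusions into stations persist for nearby maps, and on slightly larger portions of the tubes. Suppose $F'$ is sufficiently $C^1$-close to $F$, and follow a crossing through a slightly enlarged slab.

By (7), the longitudinal coordinate of its image has derivative at least $\lambda/2$ and sweeps across $[0,1]$. The transverse coordinates have derivatives at most 1. The image therefore contains a crossing of slope at most $2/\lambda<\eta$. The other bounds in (2) follow from (7), and continuity follows from the implicit function theorem. All estimates are uniform over crossings. ∎

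## Appendix D

**Proof of Lemma 5.** Write the untrimmed loop $\mathsf a_j$ as $(\chi(\theta),z_j)$, with $\chi$ extended $2\pi$-periodically. Let $o$ be an interior point of the convex region it bounds. Choose an interval $[\theta_1,\theta_2]$ of the loop outside the closed $5r$-balls, and smooth functions on $[0,2\pi]$ as follows:

- $g'>0$, with $g(\theta)=\theta$ for $\theta\le\theta_1$ and $g(\theta)=\theta+2\pi$ for $\theta\ge\theta_2$;
- $b\ge0$ is positive exactly on $(\theta_1,\theta_2)$;
- $h\ge0$ is supported outside those balls, with $h'>0$ on $[\theta_1,\theta_2]$.

For small $a>0$, define
$$\tilde{\mathsf a}_j(\theta)=\Big((1-ab(\theta))\chi(g(\theta))+ab(\theta)o,\ \ z_j+ah(\theta)\Big).$$

We move $\mathsf a_j$ to this curve in two stages. First raise its height to $z_j+ah$. Then interpolate its horizontal component linearly to that of $\tilde{\mathsf a}_j$.

For small $a$, the only other part of the graph at the heights involved lies on the vertical line through $v_j$. The first stage thus creates no intersection. During the second stage, the moving points have distinct heights and lie over the interior of the convex region. All other points of the graph at those heights lie over its boundary. The curve also stays regular, because $h'>0$ where it moves.

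This is therefore an isotopy of the graph. Performing it for all $j$ gives $G_0\in\mathcal D$, which fixes the edges $\mathsf d_j$ and a neighbourhood of each vertex.

Precompose $G_0$ with radial diffeomorphisms supported in the $5r$-balls that shrink the closed $4r$-balls into tiny balls. Choose the tiny balls to be disjoint from the tubes and fixed by $G_0$. These radial maps preserve the edges. Call the result $G$.

As $a\to0$, $\tilde{\mathsf a}_j$ converges in $C^1$ to a regular double traversal of $\mathsf a_j$. For small $a$, the image under $G$ of the core of $\mathsf a_j$ thus passes twice through its tube, transversally to the slices and with slope less than $1/2$. Otherwise it lies in the open station. Likewise, the image of the core of $\mathsf d_j$ passes once through its tube. These conditions persist under small $C^1$ perturbations.

Finally, take $C_\delta$ as in Appendix C. It sends every crossing to within $O(\delta)$ of the core in $C^1$. For small $\delta$, the map $G\circ C_\delta$ and all sufficiently $C^1$-close maps therefore realise the substitution. Lemma 1(a) supplies a network among them. ∎

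## Appendix E

**Proof of Lemma 6.** Let $\Pi$ be a polynomial of degree $d$ with bounded coefficients. For small $h$, the function
$$e^{-h^2w^2}\,\Pi\big((e^{hw}-1)/h\big)$$
is within $h2^{O(d)}$ of $\Pi$ on the complex disc $|w|\le2$. Since
$$e^{jhw-h^2w^2}=e^{j^2/4}e^{-h^2(w-j/2h)^2},$$
it is a Gaussian sum with $d+1$ terms and size at most $e^{O(d^2)}(2/h)^d$. Cauchy's estimate gives the corresponding $C^1$ error on $[-3/2,3/2]$. Taking $d=2$ and $h=Q^{-O(1)}$ handles $j\ge3$.

The function $f_2$ is holomorphic and bounded by an absolute constant on $|w|<2$, because $2^{-k}\omega\le1$. Truncate its Taylor series at degree $d=O(\ell)$ and apply the same construction. This handles $j=2$.

For $f_1$, use
$$4\Gamma(3/4)\sqrt w=\int_{-\infty}^{\infty}\big(1-e^{-e^uw^2}\big)e^{-u/4}\,du,$$
where $\Gamma$ here is the gamma function. For $|w|\le3$ and $|\arg w|\le\pi/16$, the integrand is holomorphic on $|\operatorname{Im}u|\le\pi/4$. It is bounded there by
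$$C\min\big(e^{-\operatorname{Re}u/4},\ e^{3\operatorname{Re}u/4}\big).$$

For a function holomorphic on $|\operatorname{Im}u|<a$ that decays uniformly and has horizontal $L^1$ norms at most $B$, the trapezoidal rule with step $h$ has error at most $2B/(e^{2\pi a/h}-1)$ [23]. Take $h\asymp1/\ell$ and truncate to $|u|\le O(\ell)$. This approximates $\sqrt w$ within any prescribed fixed power of $1/Q$, by a Gaussian sum with $O(\ell^2)$ terms and size $Q^{O(1)}$.

For $z\in I$, the points $w=1\pm z$ lie in $[Q^{-O(1)},2]$. Cauchy's estimate on discs of radius $w/10$ gives the required $C^1$ bound. ∎

**Proof of Lemma 7.** Scale $b$ and $x$ by $\delta=\mu K^{-5}/5$. For each term of $g$, apply the layer with centre $(a_i,0,0)$, parameter $\rho_i$ and vector $(0,\delta w_i,0)$. Then undo the scaling. These layers are admissible because $\delta K^2\le\mu$.

In the original units, layer $i$ adds to $b$ the quantity
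$$w_ie^{-\rho_i^2(a-a_i)^2}\,e^{-\rho_i^2\delta^2(b^2+x^2)}.$$
Throughout, $|b|\le K+K^2$, so $b^2+x^2\le5K^4$. The total error is at most $5K^8\delta^2<1/(2K)$. By Lemma 1(c), the two scalings can be approximated arbitrarily well with $O(\log K)$ layers. ∎
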